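# How Many Demonstrations Does It Take to Learn a Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns an unsafe set from safe demonstrations hands it to a planner, and the planner exploits whatever the learned set has missed. We determine when this procedure can be made reliable and how many demonstrations it takes. Let the unsafe set belong to a known class of VC dimension $d$, and let the horizon be $T$. From $\tilde O(dT/(\varepsilon\eta))$ safe demonstrations and a supply of undemonstrated tasks, our method learns one task-independent unsafe set with two guarantees on a new task. The planner violates the true constraint with probability at most $\varepsilon$. With probability at least $1-\eta$, a trajectory as cheap as the demonstrator's, up to any chosen tolerance, remains available. The dynamics, bounded costs, task distribution and planner are arbitrary. The number of demonstrations is optimal in the worst case up to a logarithmic factor, and no class of infinite VC dimension is learnable.

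## 1 Introduction

A constraint shared across tasks is worth learning because it can be reused: a robot that knows which states to avoid can plan for tasks that nobody has demonstrated. Chou, Berenson and Ozay [5] posed the problem of learning such a constraint from safe, boundedly suboptimal demonstrations. They recovered a gridded subset of the unsafe set and showed that only a thin outer shell can be certified unsafe. This leaves open whether a robot can trust the trajectories that it plans around a learned constraint.

Ordinary generalization bounds do not answer this question. They control error on a fixed distribution, whereas planned trajectories depend on the learned set. A small gap in a learned wall can attract every plan, and the learner is never told which plans are unsafe. Forbidding every state that might be unsafe closes the gaps, but can leave no feasible trajectory.

We show that finite VC dimension is exactly what is needed. Our key idea is to group candidate constraints by how they label a random collection of useful trajectories, to be pessimistic within each group, and to vote across groups. The pessimism limits what a planner can exploit. It costs little, because members of one group tend to agree on new useful trajectories. We make four contributions:

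- We give an algorithm that learns a shared constraint from $\tilde O(dT/(\varepsilon\eta))$ demonstrations, for every class of VC dimension $d$ and every planner. It uses no grid and makes polynomially many planner calls.
- We prove an $\Omega(dT/(\varepsilon\eta))$ lower bound. It holds even with an exact planner, a known task distribution and demonstrations arbitrarily close to optimal.
- We show that a constraint class is learnable if and only if its VC dimension is finite.
- We give a second algorithm that needs no undemonstrated tasks and keeps the optimal dependence on $T$, $\varepsilon$ and $\eta$, up to logarithms.

## 2 Related Work

Work on **constraint recovery** describes the constraints consistent with the demonstrations, on a grid [5] or in a parametric family [6], or plans with a belief over them [7]. In [15], the robot stays within the convex hull of the demonstrations, which is safe for convex constraints. We assume neither convexity nor a prior.

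The closest work on **multi-task constraint learning** is by Kim et al. [13], who also judge a constraint by the behavior it induces. They treat constraints on expected cumulative cost. Their sample bound is stated for finite classes, and their algorithm needs a no-regret learner for the class. For hard constraints, adversarial online learning is impossible even for intervals [16]. We remove both requirements and prove a matching lower bound.

In **learning from correct demonstrations** [11, 12], the learner chooses an answer after seeing the question. Our learner commits to a set, and a planner then chooses the trajectory. From [12, 21] we take the idea of increasing the weight of hypotheses that the learner's own output violates.

In **learning with abstention**, Goldwasser et al. [10] obtain error $O(\varepsilon)$ and rejection rate $\tilde O(d/(n\varepsilon))$ when the test distribution or test set is fixed before the rejected region is chosen. We obtain the corresponding trade-off when the test points respond arbitrarily to that region. Our lower bound is in the spirit of those in [10, 22]. In the sequential model with label feedback, adaptive adversaries can be handled when the clean distribution is known [4, 8], or under a structural assumption beyond finite VC dimension [22]. Our potential function is a weighted relative of the shattering potentials in [4, 8]. Online verifier learning [2] also uses feedback and is governed by Littlestone-type dimensions. Our model differs from these: there is no feedback, but the planner can be run repeatedly and has no memory.

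Our proofs also borrow from **statistical learning theory**: offset symmetrization [14], sampling a vote using the dual VC dimension [18], leave-one-out analysis of bagging [17], and exponential-moment bounds on selection bias [19].

## 3 Preliminaries and Problem Statement

### 3.1 Forward optimal control problem

Let $\mathcal C$ be a constraint space, such as a state or feature space. A trajectory $\xi$ visits a set $\phi(\xi)\subseteq\mathcal C$ of at most $T$ points. For $h\subseteq\mathcal C$, write $h(\xi)=1$ if $\phi(\xi)$ meets $h$, and $h(\xi)=0$ otherwise.

A task $\Pi$ consists of a set $\mathcal T_\Pi$ of admissible trajectories and a cost $c_\Pi:\mathcal T_\Pi\to[0,1]$. The set $\mathcal T_\Pi$ encodes the dynamics, control limits and all other known constraints. We place no restriction on it.

**Problem 1 (Forward problem).** Given $\Pi$ and $U\subseteq\mathcal C$, minimize $c_\Pi(\xi)$ subject to $\xi\in\mathcal T_\Pi$ and $U(\xi)=0$.

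A *planner* is any function $\mathsf{Plan}(\Pi,U)$ that returns a feasible point of Problem 1 or a failure symbol $\bot$, with $\phi(\bot)=\emptyset$. A randomized planner is covered by making its seed part of the task. A planner is *exact* if it returns a minimizer whenever one exists.

### 3.2 Inverse constraint learning problem

The true unsafe set $\mathcal A$ belongs to a known class $\mathcal H$ of subsets of $\mathcal C$. A demonstration is a pair $(\Pi,\xi^*)$ drawn from an unknown distribution, with $\xi^*\in\mathcal T_\Pi$ and $\mathcal A(\xi^*)=0$. It is *$\delta$-suboptimal* if its cost is at most $1+\delta$ times the optimum of Problem 1 for $U=\mathcal A$.

The learner receives $n$ independent demonstrations. It may also draw independent tasks without their demonstrations, and it may call the planner. It outputs a set $\hat{\mathcal A}\subseteq\mathcal C$, which need not lie in $\mathcal H$. For a fresh pair $(\Pi,\xi^*)$ and a cost tolerance $\zeta$, define
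$$
\mathrm{viol}=\Pr\big[\mathcal A(\mathsf{Plan}(\Pi,\hat{\mathcal A}))=1\big],
$$
$$
\mathrm{loss}_\zeta=\Pr\big[\text{no }\xi\in\mathcal T_\Pi\text{ has }\hat{\mathcal A}(\xi)=0\text{ and }c_\Pi(\xi)\le c_\Pi(\xi^*)+\zeta\big].
$$
Both probabilities are over the training data, the learner's randomness and the fresh pair.

**Problem 2 (Inverse problem).** Given $\varepsilon,\eta,\zeta\in(0,1)$, find $\hat{\mathcal A}$ with $\mathrm{viol}\le\varepsilon$ and $\mathrm{loss}_\zeta\le\eta$.

We call $\mathcal H$ *learnable* if, for all $T,\varepsilon,\eta,\zeta$, some finite $n$ suffices for every $\mathcal A\in\mathcal H$, every demonstration distribution and every planner.

Let $d\ge1$ bound the VC dimension of $\mathcal H$. Let $d^*\ge1$ bound its dual VC dimension, which is the VC dimension of the family of sets $\{h\in\mathcal H:x\in h\}$, $x\in\mathcal C$. One can always take $d^*<2^{d+1}$ [1]. We assume that the sets and selections below are measurable, which is automatic for discrete demonstration distributions.

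## 4 Method

Let $\mathcal H_0$ be the set of candidates $h\in\mathcal H$ that no demonstration meets, so $\mathcal A\in\mathcal H_0$. Section 4.1 extracts useful trajectories from undemonstrated tasks. Section 4.2 turns weights on $\mathcal H_0$ into an unsafe set, and Section 4.3 learns the weights. Section 4.4 gives a method that uses demonstrations alone.

### 4.1 Shortlisting trajectories

A *batch* consists of $n$ fresh tasks $\Pi_1,\dots,\Pi_n$. A *response* to it is a tuple $(\xi_1,\dots,\xi_n)$ with $\xi_i\in\mathcal T_{\Pi_i}$. Its *profile* and *load* are, respectively,
$$
\big(\lfloor c_{\Pi_i}(\xi_i)/\zeta\rfloor\big)_{i\le n}
\qquad\text{and}\qquad
\max_{h\in\mathcal H_0}\sum_{i=1}^n h(\xi_i).
$$
For each profile that occurs, select a response of least load. The *shortlist* of the batch is the set of points of $\mathcal C$ visited by the selected responses. It has at most $K=nT(1+1/\zeta)^n$ points.

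The unseen demonstrations of the batch form a response. Hence one selected response matches their costs to within $\zeta$ and has no greater load.

### 4.2 Voting on the unsafe set

To draw a *reference set* $\sigma$, choose $u$ uniformly from $\{0,\dots,M-1\}$ and take the union of the shortlists of $u$ independent batches. Two candidates in $\mathcal H_0$ belong to the same *cell* of $\sigma$ if they have the same intersection with $\sigma$.

For a weight function $w:\mathcal H_0\to[1,\infty)$ with finitely many values, define
$$
Z_\sigma(w)=\sum_{\text{cells }E}\max_{h\in E}w(h),
\qquad
q_\sigma(x)=\frac1{Z_\sigma(w)}\sum_{\text{cells }E}\ \max_{h\in E:\,x\in h}w(h),
$$
where an empty maximum is zero. The maximizer in $q_\sigma(x)$ may change with $x$. This is the pessimism within each cell.

The procedure $\mathsf{Vote}(w)$ draws independent reference sets $\sigma_1,\dots,\sigma_J$ and returns
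$$
\Big\{x\in\mathcal C:\ \frac1J\sum_{j=1}^Jq_{\sigma_j}(x)>\gamma\Big\}.
$$

### 4.3 Learning the weights

Set $\gamma=\varepsilon/(21T)$. Let $M,J,D$ be the least positive integers with
$$
M\ge2n\ln(MK+1),\qquad \gamma J\ge3d^*\ln(2J+1),\qquad T\gamma D\ge3d\ln(2DT+1).
$$
Set $\ell=d\ln(MK+1)$ and $R=\lceil\ell/(T\gamma)\rceil$.

**Algorithm 1 (Overall method).**

1. Set $w_1(h)=1$ for all $h\in\mathcal H_0$.
2. For $r=1,\dots,R$:
   - Independently $D$ times, draw $U$ from $\mathsf{Vote}(w_r)$, draw a fresh task $\Pi$, and call $\mathsf{Plan}(\Pi,U)$.
   - Let $\hat\tau_r(h)$ be the fraction of these $D$ plans that meet $h$.
   - Set $w_{r+1}(h)=w_r(h)(1+\hat\tau_r(h))$.
3. Choose $r$ uniformly from $\{1,\dots,R\}$ and output a new draw from $\mathsf{Vote}(w_r)$.

The plans in step 2 are never executed or labeled.

### 4.4 Using demonstrations alone

Our second method gives each candidate a budget. A candidate is charged when a cross-validated plan meets it, and more heavily when a demonstration meets it. It is forbidden when its budget is nearly spent.

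Let $n=4m$, and set
$$
k=\lceil\log_2(n(nT+1)^d)\rceil,\qquad \varepsilon_0=\varepsilon/4,\qquad b=\varepsilon_0m/k.
$$
If $b<4$, output $\mathcal C$. Otherwise, form $\mathcal H_0$ from the first $2m$ demonstrations only. Index the others as $(\Pi_i,\xi_i^*)$ for $i\in[2m]=\{1,\dots,2m\}$. Write $I-i$ for $I\setminus\{i\}$, and let $N_I(h)=\sum_{i\in I}h(\xi_i^*)$.

**Algorithm 2 (Budgeted exclusion).** Process the sets $I\subseteq[2m]$ with $|I|\ge m$ in order of size. Set $L_I=0$ if $|I|=m$, and otherwise set
$$
L_I(h)=\frac1{|I|}\sum_{i\in I}\Big[L_{I-i}(h)+h\big(\mathsf{Plan}(\Pi_i,\hat{\mathcal A}_{I-i})\big)\Big].\tag{1}
$$
In both cases, define
$$
\hat{\mathcal A}_I=\bigcup\big\{h\in\mathcal H_0:\ L_I(h)+bN_I(h)>\varepsilon_0|I|-1\big\}.
$$
Output $\hat{\mathcal A}_{[t]}$ for $t$ uniform in $\{m,\dots,2m-1\}$.

## 5 Analysis

The proofs are in the appendix.

### 5.1 Learnability

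**Theorem 1 (Learning a shared constraint).** For every $\mathcal A\in\mathcal H$, every demonstration distribution and every planner, Algorithm 1 satisfies
$$
\mathrm{viol}\le\varepsilon,\qquad \mathrm{loss}_\zeta\le\frac{84\,dT\ln(2nT+1)}{\varepsilon n}.
$$
It therefore solves Problem 2 with
$$
n=O\Big(\frac{dT}{\varepsilon\eta}\log\frac{2dT}{\varepsilon\eta}\Big)
$$
demonstrations. It makes $\tilde O(d^2n\ln(2/\zeta)/\varepsilon^2)$ planner calls. The number of undemonstrated tasks is polynomial in $n,d,d^*,T,1/\varepsilon$ and $\ln(2/\zeta)$.

The number of demonstrations does not depend on $d^*$ or $\zeta$. A union bound turns the theorem into a guarantee about planned trajectories.

**Corollary 1 (Safe, near-optimal planning).** Suppose that the demonstrations are $\delta$-suboptimal and that the planner solves feasible instances of Problem 1 to within a factor $\kappa$. Take $n$ as in Theorem 1. With probability at least $1-\varepsilon-\eta$, the plan for a new task is safe and costs at most $\kappa((1+\delta)\,\mathrm{opt}+\zeta)$, where $\mathrm{opt}$ is the optimal safe cost.

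**Theorem 2 (Demonstrations alone).** Under the assumptions of Theorem 1, Algorithm 2 satisfies
$$
\mathrm{viol}\le\varepsilon,\qquad
\mathrm{loss}_0\le\Pr[\hat{\mathcal A}(\xi^*)=1]\le\frac{400\,k^2d^*T\ln^2n}{\varepsilon n}.
$$
Thus $\tilde O(d^2d^*T/(\varepsilon\eta))$ demonstrations suffice, with no additional tasks and no cost tolerance.

**Theorem 3 (Learnability).** A class $\mathcal H$ is learnable if and only if its VC dimension is finite.

### 5.2 Conservativeness

A learner can always be safe by forbidding everything. The next result shows that, in the worst case, Theorem 1 is only a logarithmic factor more conservative than necessary.

**Theorem 4 (Unavoidable conservativeness).** Let $d,T\ge1$, $\delta>0$, $0\le\zeta<1$, $0<\varepsilon\le1/512$ and $0<\eta\le1/128$. Let $\mathcal H$ consist of the subsets of $\mathbb Z^2$ with at most $d$ points, a class of VC dimension $d$. There is a task distribution of horizon $T$, with $\delta$-suboptimal demonstrators, for which any learner that guarantees $\mathrm{viol}\le\varepsilon$ and $\mathrm{loss}_\zeta\le\eta$ with an exact planner needs
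$$
n\ge2^{-18}\,\frac{dT}{\varepsilon\eta}.
$$
This holds even if the learner knows $\delta$ and the task distribution.

*Remark.* The method of [5] infers that trajectories sufficiently cheaper than a demonstration are unsafe. The learner in Theorem 4 may use this inference, while Algorithm 1 does not use it. For every $\delta>0$, it therefore improves the worst-case number of demonstrations by at most a logarithmic factor.

## 6 Evaluations

Our evaluations are analytic. The first two examples show why direct uses of the consistent candidates fail.

**Choosing a consistent constraint.** Consider a task with two shortcuts and a detour that costs $1+\delta$ times as much. There are two candidate obstacles, each blocking one shortcut. A demonstrator who always takes the detour produces the same data under both. If the learner outputs either candidate, an exact planner takes the shortcut through the other. For one of the two possible truths, $\mathrm{viol}\ge1/2$ at every sample size.

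**Avoiding all consistent constraints.** Let $\mathcal H$ be the discs in the plane, and let the start state have a density. The consistent discs cover everything except finitely many demonstrated states. Forbidding their union gives $\mathrm{loss}_\zeta=1$ at every sample size. In contrast, Theorem 1 applies with $d=3$.

**High-dimensional constraints.** Suppose membership in the unsafe set is a fixed Boolean combination of $s$ polynomial inequalities of degree at most $\Delta$ in $v$ parameters. Then $d=O(v\log(2s\Delta))$ [9]. Unions of $r$ axis-aligned boxes in $\mathbb R^q$ therefore need only $\tilde O(rqT/(\varepsilon\eta))$ demonstrations, whereas a grid has exponentially many cells in $q$. For a thresholded ReLU network with $v$ weights and $L$ layers, $d=O(vL\log v)$ [3].

**Continuous time.** For piecewise linear paths, take $\mathcal C$ to be the set of segments and identify each obstacle with the segments that meet it. Then $T$ counts segments, and $\hat{\mathcal A}$ is a learned collision checker for edges. Whether a segment meets a ball is decided by a constant number of quadratic inequalities in the ball's parameters. For unions of $r$ balls in $\mathbb R^q$, this gives $d=O(rq\log 2r)$. The guarantee covers the entire path, without padding the unsafe set.

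## 7 Conclusion

A constraint can be reliable for planning even when little of it can be recovered. Finite VC dimension characterizes when this is possible, and the worst-case number of demonstrations is $\tilde\Theta(dT/(\varepsilon\eta))$.

These results are statistical. The guarantees are probabilities over training and the new task, and they do not certify an individual plan. We do not claim polynomial running time: shortlists can be exponentially large, and Algorithm 2 visits exponentially many subsets. It remains open whether $\tilde O(dT/(\varepsilon\eta))$ demonstrations suffice without undemonstrated tasks.

## A Analysis

The proofs are organized as follows:

- Lemmas A.2 and A.3 give the two guarantees of Theorem 1.
- Lemma A.4 shows that cross-validated violation counts are stable for any planner. This yields Theorem 2.
- Theorems 3 and 4 follow by choosing the unsafe set at random.

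We use Sauer's lemma [20]: a class of VC dimension at most $d$ has at most $(s+1)^d$ intersections with a set of $s$ points. In particular, $\mathcal H$ induces at most $(sT+1)^d$ patterns on $s$ trajectories. Dually, the points of $\mathcal C$ induce at most $(s+1)^{d^*}$ membership patterns on $s$ candidates.

### A.1 Learnability

We start with a standard symmetrization bound. Write $a_+=\max(a,0)$.

**Lemma A.1 (One-sided deviations).** Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with at most $N$ patterns on any $s+s$ points, where $N\ge3$. If $X_1,\dots,X_s,X'_1,\dots,X'_s$ are i.i.d., then
$$
\mathbb E\sup_{f\in\mathcal F}\Big(\frac1s\sum_if(X_i')-\frac2s\sum_if(X_i)\Big)_+\le\frac{3\ln N}s.
$$
The bound also holds if either empirical mean is replaced by $\mathbb Ef$.

*Proof.* Put $a_i=f(X_i')-f(X_i)$. Since $f(X_i')+f(X_i)\ge a_i^2$,
$$
f(X'_i)-2f(X_i)\le\tfrac32a_i-\tfrac12a_i^2.
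$$
Randomly swapping $X_i$ and $X_i'$ preserves the distribution and multiplies each $a_i$ by an independent uniform sign $e_i$. For a fixed pattern and $\lambda=4/9$,
$$
\mathbb E_e\exp\Big(\lambda\sum_i\big(\tfrac32e_ia_i-\tfrac12a_i^2\big)\Big)\le\exp\Big(\big(\tfrac98\lambda^2-\tfrac12\lambda\big)\sum_ia_i^2\Big)=1.
$$
Sum over the patterns and the zero pattern, and apply Jensen's inequality. The expected maximum of the sums is at most $\frac94\ln(N+1)\le3\ln N$. The last claim also follows from Jensen's inequality. ∎

A union $\sigma$ of at most $M$ shortlists has at most $(MK+1)^d=e^\ell$ cells. Hence
$$
\max_hw(h)=Z_\emptyset(w)\le Z_\sigma(w)\le e^\ell\max_hw(h).\tag{2}
$$

**Lemma A.2 (Safety).** Algorithm 1 has $\mathrm{viol}\le\varepsilon$.

*Proof.* Condition on $\mathcal H_0$. Define $\Psi(w)=\mathbb E_\sigma\ln Z_\sigma(w)$, where $\sigma$ is an independent reference set. We bound the expected increase of $\Psi$ in one round.

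Condition on the rounds before $r$ and write $w=w_r$. The $D$ plans of round $r$ are i.i.d. Let $\tau(h)$ be the probability that such a plan meets $h$, and put
$$
a=\sup_{h\in\mathcal H_0}\big(\hat\tau_r(h)-2\tau(h)\big)_+.
$$
Lemma A.1 and the choice of $D$ give $\mathbb Ea\le T\gamma$.

For each possible $\sigma$ and each of its cells $E$, choose $g_E\in E$ with
$$
w(g_E)\tau(g_E)\ge\tfrac12\sup_{h\in E}w(h)\tau(h).
$$
Let $\mu_\sigma$ be the probability distribution that gives mass $w(g_E)/Z_\sigma(w)$ to each $g_E$ and the remaining mass to $\emptyset$. Let $\mu=\mathbb E_\sigma\mu_\sigma$. The map $\sigma\mapsto\mu_\sigma$ depends on the law of the plans in round $r$, but not on the random draws of that round.

Since $w_{r+1}\le(1+a)w+2w\tau$,
$$
Z_\sigma(w_{r+1})\le Z_\sigma(w)\big(1+a+4\,\mathbb E_{g\sim\mu_\sigma}\tau(g)\big).
$$
Taking logarithms and averaging over $\sigma$ gives
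$$
\Psi(w_{r+1})-\Psi(w)\le a+4\,\mathbb E_{g\sim\mu}\tau(g).\tag{3}
$$

Let $\rho(x)=\Pr_{g\sim\mu}[x\in g]$, and define $\rho_\sigma$ likewise from $\mu_\sigma$. The maximum in the definition of $q_\sigma$ ensures that
$$
\rho_\sigma(x)\le q_\sigma(x)\quad\text{for every }x\in\mathcal C.\tag{4}
$$

Consider one draw $U$ of $\mathsf{Vote}(w)$, with reference sets $\sigma_1,\dots,\sigma_J$. Put
$$
a'=\sup_{x\in\mathcal C}\Big(\rho(x)-\frac2J\sum_j\rho_{\sigma_j}(x)\Big)_+.
$$
Draw $g_j\sim\mu_{\sigma_j}$ independently. Averaged over the reference sets, the $g_j$ are i.i.d. with law $\mu$. Apply Jensen's inequality, and then Lemma A.1 to the functions $g\mapsto\mathbf 1[x\in g]$:
$$
\mathbb Ea'\le\mathbb E\sup_x\Big(\rho(x)-\frac2J\sum_j\mathbf 1[x\in g_j]\Big)_+\le\frac{3d^*\ln(2J+1)}J\le\gamma.
$$

By (4), every $x\notin U$ has $\rho(x)\le2\gamma+a'$. Whatever the planner does, its output $\xi$ visits at most $T$ points, all outside $U$. Therefore
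$$
\mathbb E_{g\sim\mu}\tau(g)\le\mathbb E\sum_{x\in\phi(\xi)}\rho(x)\le3T\gamma.
$$
By (3), each round increases $\Psi$ by at most $13T\gamma$ in expectation.

By (2), $\Psi(w_1)\le\ell\le RT\gamma$ and $\ln w_{R+1}(\mathcal A)\le\Psi(w_{R+1})$. Since $\ln(1+y)\ge y\ln2$ on $[0,1]$,
$$
\ln2\sum_{r=1}^R\mathbb E\,\hat\tau_r(\mathcal A)\le\mathbb E\ln w_{R+1}(\mathcal A)\le14RT\gamma.
$$
The plan for a fresh task under the output set has the law of a plan from a uniformly random round. Thus $\mathrm{viol}\le14T\gamma/\ln2\le\varepsilon$. ∎

**Lemma A.3 (Good trajectories survive).** Algorithm 1 has $\mathrm{loss}_\zeta\le4d\ln(2nT+1)/(\gamma n)$.

*Proof.* For the analysis, draw a fresh batch together with its demonstrations $\xi_1^*,\dots,\xi_n^*$. Let $C$ be its shortlist and $\Lambda$ the load of these demonstrations. Members of $\mathcal H_0$ meet no training demonstration, so Lemma A.1 gives
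$$
\mathbb E\Lambda\le3d\ln(2nT+1).\tag{5}
$$
Let $(\xi_1,\dots,\xi_n)$ be the selected response with the same profile as the demonstrations. Its load is at most $\Lambda$. Also, $\phi(\xi_i)\subseteq C$ and $c_{\Pi_i}(\xi_i)\le c_{\Pi_i}(\xi_i^*)+\zeta$.

Let $w$ be the weights used for the output, and let $\sigma$ be one of its reference sets. In each cell $E$ of $\sigma$, choose a maximizer $h_E$ of $w$. We claim that, for every $x\in\phi(\xi_i)$,
$$
\max_{h\in E:\,x\in h}w(h)\le w(h_E)h_E(\xi_i)+\Big(\sum_{E'\subseteq E}\max_{h\in E'}w(h)-w(h_E)\Big),\tag{6}
$$
where $E'$ ranges over cells of $\sigma\cup C$. The bracket is nonnegative, so (6) holds if $h_E(\xi_i)=1$. Otherwise $x\notin h_E$. Because $x\in C$, any $h\in E$ containing $x$ then lies in a different cell $E'$ from $h_E$, and its weight is at most the bracket. This proves the claim.

Sum (6) over $E$ and divide by $Z_\sigma(w)$. Using $q_\sigma\le1$ and $\min(y,1)\le\log_2(1+y)$ for $y\ge0$, we obtain
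$$
\max_{x\in\phi(\xi_i)}q_\sigma(x)\le\sum_E\frac{w(h_E)}{Z_\sigma(w)}h_E(\xi_i)+\log_2\frac{Z_{\sigma\cup C}(w)}{Z_\sigma(w)}.\tag{7}
$$
The average over $i$ of the first term is at most $\Lambda/n$.

For the second term, condition on $\mathcal H_0$ and $w$. Then $\sigma$ is a union of $u$ independent shortlists, and $C$ is one more. Averaging over $u\in\{0,\dots,M-1\}$ telescopes, so (2) gives
$$
\mathbb E\log_2\frac{Z_{\sigma\cup C}(w)}{Z_\sigma(w)}\le\frac{\ell}{M\ln2}\le\frac dn.\tag{8}
$$

If the event defining $\mathrm{loss}_\zeta$ occurs for $(\Pi_i,\xi_i^*)$, then $\xi_i$ meets $\hat{\mathcal A}$. In that case
$$
\frac1J\sum_j\max_{x\in\phi(\xi_i)}q_{\sigma_j}(x)>\gamma.
$$
For each $i$, the loss event has probability exactly $\mathrm{loss}_\zeta$. Apply Markov's inequality, average over $i$, and use (5), (7) and (8):
$$
\mathrm{loss}_\zeta\le\frac{3d\ln(2nT+1)+d}{\gamma n}\le\frac{4d\ln(2nT+1)}{\gamma n}.\qquad∎
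$$

**Proof of Theorem 1.** Lemmas A.2 and A.3 give the two guarantees. The algorithm makes $RD$ planner calls and draws at most $RD+(RD+1)JMn$ tasks. We have $\ln K=O(n\ln(2/\zeta)+\ln T)$ and $M=O(n\ln(2K))$. Also $R=O(d\ln(2K)/\varepsilon)$, $D=\tilde O(d/\varepsilon)$ and $J=\tilde O(d^*T/\varepsilon)$. The stated counts follow. ∎

We turn to Algorithm 2. The next lemma holds for every realization of the data.

**Lemma A.4 (Stability for any planner).** Let $B\subseteq I\subseteq[2m]$ with $t=|I|>m$. Choose any $h_i\in\mathcal H_0$ for each $i\in B$. For $0<\beta\le1$,
$$
\sum_{i\in B}L_{I-i}(h_i)\le\Big(1+\frac\beta2\Big)\sum_{i\in B}L_I(h_i)+\frac{3\,t\,d^*T\ln^2n}{2\beta}.
$$

*Proof.* Remove the elements of $I$ in a uniformly random order $i_1,i_2,\dots$. For $1\le s\le t-m$, put
$$
Q_s=\{i_1,\dots,i_{s-1}\},\qquad \xi_s=\mathsf{Plan}\big(\Pi_{i_s},\hat{\mathcal A}_{(I\setminus Q_s)-i_s}\big).
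$$
Unrolling (1) gives
$$
L_I(h)=\sum_{s\ge1}\mathbb E\,h(\xi_s),\qquad L_{I-i}(h)=\sum_{s\ge2}\mathbb E[h(\xi_s)\mid i_1=i].
$$
The trajectory $\xi_s$ is determined by $(Q_s,i_s)$. For $s\ge2$, the index $i_1$ is uniform in $Q_s$ given this pair. With $p_s=(s-1)/t$, it follows that
$$
\mathbb E[h(\xi_s)\mid i_1=i]=\frac{\mathbb E\big[h(\xi_s)\mathbf 1[i\in Q_s]\big]}{p_s}.
$$
Writing $S(\xi)=\{i\in B:h_i(\xi)=1\}$, we get
$$
\sum_{i\in B}L_{I-i}(h_i)=\sum_{s\ge2}\frac{\mathbb E|S(\xi_s)\cap Q_s|}{p_s},\qquad
\sum_{i\in B}L_I(h_i)=\sum_{s\ge1}\mathbb E|S(\xi_s)|.\tag{9}
$$

Each $S(\xi)$ is a union of at most $T$ sets of the form $\{i\in B:x\in h_i\}$. As $\xi$ ranges over all trajectories, $S(\xi)$ therefore takes at most $(t+1)^{d^*T}+1\le n^{d^*T}$ values. For each fixed value $S$,
$$
\mathbb E(1+\beta)^{|S\cap Q_s|}=\sum_{S'\subseteq S}\beta^{|S'|}\Pr[S'\subseteq Q_s]\le(1+\beta p_s)^{|S|}\le e^{\beta p_s|S|}.
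$$
Put $\lambda=\ln(1+\beta)$. Summing the normalized exponential moments over $S$ and applying Jensen's inequality gives
$$
\mathbb E\max_S\big(\lambda|S\cap Q_s|-\beta p_s|S|\big)\le d^*T\ln n.
$$
In particular,
$$
\frac{\mathbb E|S(\xi_s)\cap Q_s|}{p_s}\le\frac\beta\lambda\,\mathbb E|S(\xi_s)|+\frac{d^*T\ln n}{\lambda p_s}.
$$
Substitute this in (9). The lemma follows from $\beta/\lambda\le1+\beta/2\le3/2$ and $\sum_{s\ge2}1/p_s\le t(1+\ln m)\le t\ln n$. ∎

**Proof of Theorem 2.** Note that $b=\varepsilon n/(16k)$. If $b<4$, the output $\mathcal C$ has no violations and the claimed loss bound exceeds one. Assume $b\ge4$.

Let $\mathcal E$ be the event that $N_{[2m]}(h)\le k$ for all $h\in\mathcal H_0$. Pair the two halves of the sample and swap each pair at random. A fixed pattern has no ones in the first half and more than $k$ in the second with probability at most $2^{-k}$. Hence
$$
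\Pr[\mathcal E^c]\le(nT+1)^d2^{-k}\le1/n.
$$

*Budgets are respected.* Write $F_I=L_I+bN_I$. We claim that, on $\mathcal E$,
$$
F_I(h)\le\varepsilon_0|I|\quad\text{for all }h\in\mathcal H_0\text{ and }|I|\ge m.\tag{10}
$$
For $|I|=m$, this follows from $bk=\varepsilon_0m$. Let $t=|I|>m$, and let $y_i=\mathsf{Plan}(\Pi_i,\hat{\mathcal A}_{I-i})$. Either $F_{I-i}(h)\le\varepsilon_0(t-1)-1$, or $h\subseteq\hat{\mathcal A}_{I-i}$ and so $h(y_i)=0$. With the induction hypothesis, both cases give $F_{I-i}(h)+h(y_i)\le\varepsilon_0(t-1)$. Therefore
$$
F_I(h)=\frac1t\sum_{i\in I}\big[F_{I-i}(h)+h(y_i)\big]+\frac{bN_I(h)}t\le\varepsilon_0(t-1)+\frac{\varepsilon_0m}t\le\varepsilon_0t.
$$

*Violations are rare.* The construction treats the indices symmetrically. By (1), the violation probability of $\hat{\mathcal A}_{[t]}$ is thus $\mathbb EL_{[t+1]}(\mathcal A)-\mathbb EL_{[t]}(\mathcal A)$. Average over $t$. Using (10) on $\mathcal E$, and $L_{[2m]}\le m$ otherwise,
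$$
\mathrm{viol}=\frac{\mathbb EL_{[2m]}(\mathcal A)}m\le2\varepsilon_0+\frac1n\le\varepsilon.
$$

*Few demonstrations are blocked.* Work on $\mathcal E$. Fix $I$ with $t=|I|>m$, and let $B=\{i\in I:\hat{\mathcal A}_{I-i}(\xi_i^*)=1\}$. For each $i\in B$, there is $h_i\in\mathcal H_0$ with $h_i(\xi_i^*)=1$ and $F_{I-i}(h_i)>\varepsilon_0(t-1)-1$. Since $N_I(h_i)=N_{I-i}(h_i)+1$, (10) implies
$$
L_{I-i}(h_i)-L_I(h_i)>b-1-\varepsilon_0\ge b/2.
$$
Also $L_I(h_i)\le2\varepsilon_0m=2bk$. For $\beta=1/(4k)$, this gives
$$
L_{I-i}(h_i)\ge(1+\beta/2)L_I(h_i)+b/4.
$$
Lemma A.4 now yields $|B|b/4\le6kt\,d^*T\ln^2n$, that is,
$$
\frac{|B|}t\le\frac{384\,k^2d^*T\ln^2n}{\varepsilon n}.
$$
By symmetry, $\hat{\mathcal A}_{[t-1]}$ blocks a fresh demonstration with probability $\mathbb E|B|/t$, where $I=[t]$. Adding $\Pr[\mathcal E^c]\le1/n$ and averaging over $t$ completes the proof. ∎

**Proof of Theorem 3.** Theorem 1 gives sufficiency. For necessity, suppose that $\mathcal H$ shatters $2r$ points, and group them into $r$ pairs. Choose $\mathcal A\in\mathcal H$ at random so that it contains exactly one point of each pair, independently and uniformly.

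A task selects a uniform pair and admits two zero-cost trajectories, each visiting one of its points. The demonstrator takes the safe one. With probability at least $1-n/r$, the pair of a fresh task has not been demonstrated. In that case, either $\hat{\mathcal A}$ blocks both points, or an exact planner returns a point that is unsafe with conditional probability $1/2$.

Hence $\mathrm{viol}+\mathrm{loss}_\zeta\ge(1-n/r)/2$ for some $\mathcal A$. If the VC dimension is infinite, $r$ is arbitrary, so no finite $n$ suffices when $\varepsilon+\eta<1/2$. ∎

### A.2 Conservativeness

**Proof of Theorem 4.** Set $W=\lfloor d/(32\varepsilon)\rfloor$, $G=TW$ and $p=64\eta$. Then $W\ge16d$, $W\ge d/(64\varepsilon)$ and $p\le1/2$.

The robot moves through columns $1,\dots,T$, and its control selects a row in $\{0,\dots,W\}$ in each column. Let $\Gamma$ be the set of the $G$ states outside row $0$. Choose $\mathcal A$ uniformly among the $d$-subsets of $\Gamma$. The task distribution does not depend on $\mathcal A$ and has two parts.

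- With probability $p$, draw a *detour task*. Choose $x\in\Gamma$ uniformly. The path that visits $x$ and otherwise stays in row $0$ costs $0$, and every other path costs $1$. The demonstrator takes that path if $x$ is safe, and stays in row $0$ otherwise. This is optimal.
- Otherwise, draw a *crossing task*. The cost of a path is the sum of its state costs. States in row $0$ cost $1/T$. States in $\Gamma$ have independent costs, uniform in $[1/((1+\delta)T),1/T)$. The demonstrator stays in row $0$, which is $\delta$-suboptimal.

Suppose that a learner meets both guarantees with $n\le G/(40p)$. The guarantees then also hold on average over $\mathcal A$.

Let $V$ be the set of states $x$ in the demonstrated detour tasks. Given everything that the learner observes, and its randomness, $\mathcal A\setminus V$ is a uniform subset of $\Gamma\setminus V$ of size $d-|\mathcal A\cap V|$. By Markov's inequality,
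$$
\Pr[|V|>G/8]+\Pr[|\mathcal A\cap V|>d/2]\le\frac{8pn}G+\frac{2pn}G\le\frac14.
$$

Call $\hat{\mathcal A}$ *large* if it contains a whole column or more than $G/8$ states of $\Gamma$. In the first case, it blocks every path. In the second, it blocks at least $G/8-d\ge G/16$ safe detours. A large set thus has conditional loss at least $p/16$, and so $\Pr[\hat{\mathcal A}\text{ is large}]\le16\eta/p=1/4$.

With probability at least $1/2$, therefore, $\hat{\mathcal A}$ is not large, $|V|\le G/8$ and $|\mathcal A\setminus V|\ge d/2$. These conditions are determined by the learner's observations and randomness. Condition on any outcome of these for which all three hold.

On a fresh crossing task, an exact planner selects a uniform state of $\Gamma\setminus\hat{\mathcal A}$ in every column that has one. The number $u$ of its states in $\Gamma\setminus V$ satisfies
$$
\mathbb Eu\ge\frac{G-|V|-|\hat{\mathcal A}\cap\Gamma|}W\ge\frac{3T}4.
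$$
The path is conditionally independent of $\mathcal A\setminus V$. Given the path, it is therefore unsafe with probability at least
$$
1-\Big(1-\frac uG\Big)^{d/2}\ge1-e^{-ud/(2G)}\ge\frac{ud}{4G},
$$
where the last step uses $ud/(2G)\le1$. Crossing tasks have probability at least $1/2$, so
$$
\mathrm{viol}\ge\frac12\cdot\frac12\cdot\frac{3T}4\cdot\frac d{4G}=\frac{3d}{64W}\ge\frac{3\varepsilon}2.
$$
This is a contradiction. Hence
$$
n>\frac G{40p}=\frac{TW}{2560\,\eta}\ge2^{-18}\frac{dT}{\varepsilon\eta}.\qquad∎
$$
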